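\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\divv}{\operatorname{div}}
\newcommand{\Vol}{\mathrm{Vol}}

\title[One expansion for mean shift and diffusion maps]{Fokker-Planck limits of clustering dynamics on graphs: one expansion for mean shift and diffusion maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof that two families of Markov chains on a data graph, the diffusion maps and the mixtures of graph mean shift with diffusion, converge to the same Fokker-Planck equations in the large sample limit. Craig, Garc\'ia Trillos and Slep\v{c}ev obtained this limit by a formal computation. We observe that, once a common factor is removed from each edge, the rates in both families consist of a constant and a first order tilt. One Taylor expansion then identifies all of the limits, and the maximum principle gives convergence of the dynamics. The argument applies on curved manifolds, allows Dirac initial data and estimated densities, and yields error bounds.
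\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

This work concerns the link between mean shift and spectral clustering found by Craig, Garc\'ia Trillos and Slep\v{c}ev \cite{CGS}. Given samples from a density $\rho$ on a closed manifold $\M$, they consider two families of Markov chains on the associated proximity graph. The first, $Q_\beta$ with $\beta\in[0,1]$, mixes an upwind version of mean shift with a diffusion. The second, $Q^{rw}_\alpha$ with $\alpha\le 1$, comes from the diffusion maps of Coifman and Lafon \cite{CL}. The central result of \cite{CGS} is that both families have the large sample limit
\begin{equation}\label{eq:FP}
\partial_t f_t=(1-\beta)\Delta f_t-\beta\divv(f_t\nabla\log\rho),
\end{equation}
where for the second family $\beta=(2-2\alpha)/(3-2\alpha)$ and time is rescaled. The derivation in \cite[Section 4]{CGS} is formal, and a proof that the dynamics converge is left there as an open problem. We prove the result as Theorem \ref{thm:main}. Before describing the argument, we review what is known about each of its two halves.

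\subsection{Limits of mean shift dynamics}

The computation in \cite[Section 4.1]{CGS} takes $\M$ to be flat, neglects the sampling error, and expands the action of the mean shift matrix on densities to second order. This produces four terms, one of which is split into three more. A rigorous local limit for upwind dynamics was later proved by Esposito, Heinze and Schlichting \cite{EHS}, following a formal argument in \cite{EPSS}. They work in Euclidean space with an absolutely continuous vertex measure, and reach finite graphs by a further approximation. Their proof, which also covers nonlinear interactions, uses flux reconstruction, compactness and gradient flow structures. We know of no earlier proof for $Q_\beta$, $\beta>0$, on samples from a manifold.

\subsection{Limits of spectral dynamics}

For diffusion maps, \cite{CGS} quotes the pointwise consistency of graph Laplacians \cite{CL,Singer}; see also \cite{HAL}. The usual proof expands the kernel operator to order $\eps^2$, including a curvature term, and carries this expansion through both normalizations. The work closest to ours is that of Ting, Huang and Jordan \cite{THJ}, from which we take the idea of reducing everything to local moments. They write a kernel of bounded variation as a superposition of indicators, compare ambient balls with balls in normal coordinates, and conclude with a semigroup approximation theorem. Their weight functions are positive and have a linear first order expansion, and upwind weights have neither property. For Gaussian kernels and the heat equation, Cheng and Wu \cite{CW} recently obtained sharper rates than ours by means of heat kernel expansions.

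\subsection{Outline}

Section \ref{sec:graphs} defines the dynamics. The whole proof of the theorem is in section \ref{sec:limits}, and three choices keep it short.
\begin{enumerate}
\item The rate matrices act on test functions instead of densities. The mean shift generator is then a sum of products of two increments, so first order expansions suffice for it.
\item We factor $w(x,y)/(n\rho(y))$ out of each rate. This factor is asymptotically isotropic, and what remains has the same form for both families. The degrees are needed only to relative accuracy $o(\eps)$, so no curvature term is computed.
\item We use the ambient distance itself as radial coordinate on $\M$. The kernel is then never expanded or decomposed, and it needs no smoothness.
\end{enumerate}
The only results we quote are Bernstein's inequality and the classical solvability of the limiting linear equation. Section \ref{sec:implications} is not needed for the theorem. There we recover the formulas of \cite{CGS} for the action on densities, and we verify our hypothesis on the density estimator for the one used in that paper.

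\section{Mean shift and Fokker-Planck rate matrices}\label{sec:graphs}

Let $\X$ be a set of $n$ points with symmetric weights $w\ge0$ and positive degrees $d(x)=\sum_y w(x,y)$. Throughout, $\sum_y$ denotes a sum over $y\in\X\setminus\{x\}$. A \emph{rate matrix} $Q$ has nonnegative off-diagonal entries and zero row sums, so we only specify $Q(x,y)$ for $x\ne y$. It acts on test functions by
\[
Q\phi(x)=\sum_y Q(x,y)\big(\phi(y)-\phi(x)\big).
\]
The matrices $e^{tQ}$, $t\geq0$, are stochastic, and a probability vector $u_0$ evolves as $u_t=u_0e^{tQ}$. For clustering, $u_0$ is a Dirac mass at a data point.

\subsection{The two interpolations}

Given a constant $c>0$, a potential $B:\X\to\R$ and $\alpha\le1$, set
\begin{equation}\label{eq:rates}
Q^B(x,y)=\frac cn\big(B(y)-B(x)\big)_+w(x,y),
\qquad
Q^{rw}_\alpha(x,y)=c\,\frac{w(x,y)d(y)^{-\alpha}}{\sum_{y'}w(x,y')d(y')^{-\alpha}} .
\end{equation}
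The second matrix generates the random walk with weights $w(x,y)d(x)^{-\alpha}d(y)^{-\alpha}$. If $\hat\rho$ is the density of the data or an estimate of it, graph mean shift and its interpolation with diffusion are
\[
Q^{ms}=Q^{-1/\hat\rho},\qquad Q_\beta=\beta Q^{ms}+(1-\beta)Q_1^{rw}.
\]

\subsection{Diffusion maps and mean shift on a fixed graph}

For completeness we include the one limit in \cite{CGS} that involves no sampling. The argument is essentially the one given there.

\begin{proposition}
Let $c=1$, and let $N_x$ be the set of those neighbors of $x$ that have the largest degree. For $y\neq x$,
\[
\lim_{\alpha\to-\infty}Q^{rw}_\alpha(x,y)=\frac{w(x,y)\mathbf 1_{N_x}(y)}{\sum_{y'\in N_x}w(x,y')} .
\]
\end{proposition}

\begin{proof}
Let $d_*$ be that largest degree. Replacing $d$ by $d/d_*$ does not change \eqref{eq:rates}, and $(d/d_*)^{-\alpha}\to\mathbf 1_{N_x}$ on the neighbors of $x$.
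\end{proof}

\begin{remark}
If $x$ has a neighbor of larger degree, then $N_x$ consists of the neighbors that maximize $(d(y)-d(x))_+$. This is the hill climbing rule of \cite{KNF}. At a local maximum of $d$ the positive part vanishes on all neighbors, and the set of maximizers in \cite[Proposition 3.1]{CGS} has to be read as $N_x$.
\end{remark}

\section{Continuum limits of the two families}\label{sec:limits}

Let $\M\subset\R^D$ be a smooth compact submanifold of dimension $m\ge1$ without boundary. The operators $\nabla$, $\divv$ and $\Delta$ are those of $\M$. Let $\X=\{x_1,\dots,x_n\}$ consist of independent samples from a positive density $\rho\in C^3(\M)$, and let
\[
w(x,y)=\eps^{-m}\eta(|x-y|/\eps),\qquad \eps=\eps_n\to0 .
\]
We assume that $\eta$ is measurable and $0\le\eta(r)\le Ce^{-r}$. This includes all bounded kernels of compact support as well as the Gaussian. We normalize by
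\[
\int_{\R^m}\eta(|\zeta|)\,d\zeta=1,\qquad
\sigma=\frac1{2m}\int_{\R^m}|\zeta|^2\eta(|\zeta|)\,d\zeta,\qquad
c=\frac1{\sigma\eps^2}.
\]
These are the constants of \cite[Section 4]{CGS}, except that the factor $1/(2m)$ is missing there from the constant for $Q_\alpha^{rw}$. It is needed to obtain the coefficients in \eqref{eq:FP}. The function $\hat\rho$ may depend on the data in any way, provided that almost surely
\[
\gamma:=\|\hat\rho-\rho\|_{C^1(\M)}\to0 .
\]
Thus $\hat\rho$ can be $\rho$ itself or, by Proposition \ref{prop:kde}, a Gaussian kernel density estimator.

To interpret \eqref{eq:FP} for measures, take $\phi\in C^\infty(\M)$ and consider the dual equation
\[
\partial_t\phi_t=\LL_\beta\phi_t:=(1-\beta)\Delta\phi_t+\beta\langle\nabla\log\rho,\nabla\phi_t\rangle,\qquad\phi_0=\phi .
\]
It has a unique classical solution, with values between $\min\phi$ and $\max\phi$. On bounded time intervals $\phi_t$ is bounded in $C^3(\M)$ if $\beta<1$, by Schauder theory \cite[Chapter IV]{LSU}. If $\beta=1$ it is bounded in $C^2(\M)$, being the composition of $\phi$ with the flow of the $C^2$ field $\nabla\log\rho$. The weak solution of \eqref{eq:FP} starting from a probability measure $f_0$ is given by $\int\phi\,df_t=\int\phi_t\,df_0$.

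\begin{theorem}\label{thm:main}
Suppose that $n\eps^{m+2}/\log n\to\infty$. Let either
\[
Q=Q_\beta,\quad\beta\in[0,1],\qquad\text{or}\qquad
Q=\frac{Q^{rw}_\alpha}{3-2\alpha},\quad\alpha\in(-\infty,1],\quad\beta=\frac{2-2\alpha}{3-2\alpha},
\]
with $\gamma=0$ in the second case. Almost surely, for all large $n$, all $\phi\in C^\infty(\M)$ and all $T>0$,
\begin{equation}\label{eq:main}
\sup_{t\le T}\,\max_{x\in\X}\big|e^{tQ}\phi(x)-\phi_t(x)\big|
\le C_{\phi,T}\Big(\eps+\gamma+\sqrt{\frac{\log n}{n\eps^{m+2}}}\,\Big),
\end{equation}
where $C_{\phi,T}$ does not depend on $n$. If the initial measures $\sum_{x\in\X}u_0(x)\delta_x$ converge weakly to $f_0$, then $\sum_{x\in\X}u_t(x)\delta_x$ converges weakly to the solution $f_t$ of \eqref{eq:FP}, uniformly for $t\le T$.

For $Q=Q^{ms}$, one may replace $\eps^{m+2}$ by $\eps^m$ in the hypothesis and in \eqref{eq:main}.
\end{theorem}

\subsection{The neighborhood of a data point}

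Let $P_x$ be the orthogonal projection onto $T_x\M$. For $x,y\in\M$ write
\[
p=\frac{w(x,y)}{n\rho(y)},\qquad z=\frac{P_x(y-x)}\eps,\qquad R=1+\frac{|y-x|}\eps,
\qquad\text{and let}\quad\tau=\eps^2+\sqrt{\frac{\log n}{n\eps^m}} .
\]
Until the proof of the theorem we assume only that $\tau\to0$. Constants in $O(\cdot)$ are independent of $n$, $x$, $y$ and $\phi$.

By compactness there is $r_0>0$ such that, for every $x$, the part of $\M$ with $|y-x|<r_0$ lies in a graph $y=x+\xi+q(\xi)$ over a ball in $T_x\M$. Here $q$ is normal to $T_x\M$, has uniformly bounded derivatives, and satisfies $q(0)=0$ and $Dq(0)=0$. In the coordinate $\xi=\eps z$ the metric is $I+Dq^TDq=I+O(|\xi|^2)$. Hence the coordinate Hessian $H$ of a function $\phi$ at $\xi=0$ has trace $\Delta\phi(x)$. We use Taylor's formula to three different orders:
\begin{equation}\label{eq:taylor}
\phi(y)-\phi(x)=
\begin{cases}
O(\eps R\|\phi\|_{C^1}),\\
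\eps\langle\nabla\phi(x),z\rangle+O(\eps^2R^2\|\phi\|_{C^2}),\\
\eps\langle\nabla\phi(x),z\rangle+\frac12\eps^2\langle Hz,z\rangle+O(\eps^3R^3\|\phi\|_{C^3}).
\end{cases}
\end{equation}
These hold for all $x,y\in\M$, since they are trivial when $|y-x|\ge r_0$.

\begin{lemma}\label{lem:moments}
Fix a continuous tangent vector field $v$, and let $g(t)=t/2$ or $g(t)=t_+$. Almost surely, for all large $n$ and all $x\in\X$,
\begin{gather*}
\sum_yp=1+O(\tau),\qquad \sum_yp\,z=O(\tau),\qquad \sum_yp\,z\otimes z=2\sigma P_x+O(\tau),\\
\sum_yp\,g(\langle v(x),z\rangle)\,z=\sigma v(x)+O(\tau),\qquad \sum_yp\,R^3=O(1).
\end{gather*}
The same holds for all $x$ in a deterministic subset of $\M$ whose size is polynomial in $n$.
\end{lemma}

\begin{proof}
Write each of the first four sums as $\sum_yp\,h(z)$. Its claimed main term is $\int_{T_x\M}\eta(|\zeta|)h(\zeta)\,d\zeta$. For the first three this follows from rotational symmetry. For the fourth, $g(t)-g(-t)=t$, so the even part of $h$ is $\frac12\langle v,\zeta\rangle\zeta$, which has integral $\sigma v$.

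We compare this integral with one over $\M$. On the ray $\xi=s\omega$, $|\omega|=1$, the distance $r=|y-x|$ equals $s\,(1+s^2|\tilde q|^2)^{1/2}$, where $\tilde q=q(s\omega)/s^2$ is smooth. Thus $r=s+O(s^3)$ and $dr/ds=1+O(s^2)$. After decreasing $r_0$, we may use $(r,\omega)$ as polar coordinates for $r<r_0$, and
\begin{equation}\label{eq:polar}
d\Vol=J\,r^{m-1}dr\,d\omega,\qquad J=1+O(r^2),
\end{equation}
with $J$ smooth in $(x,r,\omega)$. Put $\zeta=r\omega/\eps$. Then $w\,d\Vol=\eta(|\zeta|)J\,d\zeta$ exactly, while $z=\zeta+O(\eps^2|\zeta|^3)$ and $|z|\le|\zeta|=R-1$. Hence $Jh(z)=h(\zeta)+O(\eps^2R^4)$. The region $r\ge r_0$ contributes an exponentially small amount, both on $\M$ and on $T_x\M$. Therefore
\[
\int_\M w\,h(z)\,d\Vol(y)=\int_{T_x\M}\eta(|\zeta|)h(\zeta)\,d\zeta+O(\eps^2),
\qquad \int_\M wR^3\,d\Vol(y)=O(1).
\]

Now condition on $x=x_i$, or fix a deterministic $x$. Up to a factor $1+O(1/n)$, each component of each of the five sums is an average $\bar Y$ of $N\in\{n-1,n\}$ independent copies of a variable $Y$. Its mean is the corresponding integral over $\M$, because the factor $1/\rho$ cancels the sampling density. We have $|Y|\le b=O(\eps^{-m})$ and $\mathbb E|Y|=O(1)$, so $\operatorname{Var}Y=O(\eps^{-m})$. Bernstein's inequality \cite[Chapter 2]{BLM} states that
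\[
\mathbb P\big(|\bar Y-\mathbb EY|>t\big)\le2\exp\Big(-\frac{Nt^2}{2\operatorname{Var}Y+2bt}\Big).
\]
For $t=K\sqrt{\log n/(n\eps^m)}$ with $K$ large, the right side is eventually below any prescribed power of $1/n$. Since $1/n=O(\tau)$, a union bound over $x$ and the Borel-Cantelli lemma finish the proof.
\end{proof}

The next lemma reads off the limit of a generator from its rates.

\begin{lemma}\label{lem:tilt}
With $v$ and $g$ as above, suppose that a rate matrix satisfies, for $x\ne y$,
\begin{equation}\label{eq:tilt}
Q(x,y)=c\,p\,\Big[a(x)+\eps\,g(\langle v(x),z\rangle)+O(\eps\lambda R^2)\Big].
\end{equation}
Whenever the estimates of Lemma \ref{lem:moments} hold, we have for all $\phi$ and all $x\in\X$
\[
Q\phi=a\Delta\phi+\langle v,\nabla\phi\rangle
+O\Big(|a|\frac\tau\eps\|\phi\|_{C^3}+(\eps+\tau+\lambda)\|\phi\|_{C^2}\Big).
\]
If $a=0$, it is enough that $\phi\in C^2(\M)$.
\end{lemma}

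\begin{proof}
Multiply the three terms of \eqref{eq:tilt} by the third, second and first lines of \eqref{eq:taylor}, respectively, and sum over $y$. By Lemma \ref{lem:moments} and $c=1/(\sigma\eps^2)$, the results are
\[
a\Delta\phi+O\big(|a|(\tau/\eps+\tau+\eps)\|\phi\|_{C^3}\big),\qquad
\langle v,\nabla\phi\rangle+O\big((\tau+\eps)\|\phi\|_{C^2}\big),\qquad
O\big(\lambda\|\phi\|_{C^1}\big).
\]
Finally, $\tau+\eps=O(\tau/\eps)$.
\end{proof}

\subsection{Continuum limit of the mean shift generator}

By the definition of $p$,
\[
Q^B(x,y)=c\,p\,\big[\rho(y)(B(y)-B(x))\big]_+ .
\]
For a fixed $B\in C^2(\M)$ the bracket is $\eps\langle\rho(x)\nabla B(x),z\rangle+O(\eps^2R^2)$. Since $t\mapsto t_+$ is Lipschitz, \eqref{eq:tilt} holds with $a=0$, $g(t)=t_+$, $v=\rho\nabla B$ and $\lambda=\eps$. Thus
\begin{equation}\label{eq:QB}
Q^B\phi=\rho\langle\nabla B,\nabla\phi\rangle+O\big((\eps+\tau)\|\phi\|_{C^2}\big).
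\end{equation}
For $B=-1/\rho$ we have $v=\nabla\log\rho$. Replacing this $B$ by $-1/\hat\rho$ changes the bracket by $O(\eps\gamma R)$, so \eqref{eq:tilt} holds with the same $v$ and with $\lambda=\eps+\gamma$. Hence
\begin{equation}\label{eq:Qms}
Q^{ms}\phi=\langle\nabla\log\rho,\nabla\phi\rangle+O\big((\eps+\tau+\gamma)\|\phi\|_{C^2}\big).
\end{equation}

\subsection{Continuum limit of the diffusion map generators}

For a fixed $F\in C^2(\M)$, the second line of \eqref{eq:taylor} and Lemma \ref{lem:moments} give $\sum_yp\,F(y)=F(x)+O(\tau)$. Taking $F=\rho$ shows that $d=n\rho\,(1+O(\tau))$ on $\X$. The numerator in \eqref{eq:rates} is therefore $n^{1-\alpha}p\,\rho(y)^{1-\alpha}(1+O(\tau))$. Taking $F=\rho^{1-\alpha}$ then shows that the denominator is $n^{1-\alpha}\rho(x)^{1-\alpha}(1+O(\tau))$. Consequently
\begin{equation}\label{eq:ratio}
\begin{split}
Q^{rw}_\alpha(x,y)&=c\,p\,\big(\rho(y)/\rho(x)\big)^{1-\alpha}(1+O(\tau))\\
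&=c\,p\,\Big[1+\eps(1-\alpha)\langle\nabla\log\rho(x),z\rangle+O(\tau R^2)\Big].
\end{split}
\end{equation}
This is \eqref{eq:tilt} with $a=1$, $g(t)=t/2$, $v=2(1-\alpha)\nabla\log\rho$ and $\lambda=\tau/\eps$. Hence
\begin{equation}\label{eq:Qrw}
Q^{rw}_\alpha\phi=\Delta\phi+2(1-\alpha)\langle\nabla\log\rho,\nabla\phi\rangle+O\Big(\frac\tau\eps\|\phi\|_{C^3}\Big).
\end{equation}

\subsection{Convergence of the dynamics}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Estimates \eqref{eq:Qms} and \eqref{eq:Qrw} hold for all test functions at once, so we may apply them to $\phi_s$ for every $s\le T$. For either choice of $Q$ they give
\[
\max_\X|(Q-\LL_\beta)\phi_s|\le C_{\phi,T}\,(\tau/\eps+\gamma).
\]
For $Q=Q^{ms}$ only \eqref{eq:Qms} is used, and the bound is $C_{\phi,T}(\eps+\tau+\gamma)$. Integrating the derivative of $s\mapsto e^{(t-s)Q}\phi_s$, we obtain on $\X$
\[
e^{tQ}\phi-\phi_t=\int_0^te^{(t-s)Q}(Q-\LL_\beta)\phi_s\,ds .
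\]
Stochastic matrices do not increase the maximum norm, which proves \eqref{eq:main} and its variant for $Q^{ms}$. Finally,
\[
\sum_{x\in\X}u_t\,\phi-\int\phi\,df_t
=\sum_{x\in\X}u_0\,(e^{tQ}\phi-\phi_t)+\Big(\sum_{x\in\X}u_0\,\phi_t-\int\phi_t\,df_0\Big).
\]
Both terms tend to zero uniformly for $t\le T$: the first by \eqref{eq:main}, and the second because the $\phi_t$ are uniformly bounded and equicontinuous. Smooth functions are dense in $C(\M)$, so weak convergence follows.
\end{proof}

\begin{remark}
The proof explains why the two families share a limit. Put $\ell=\langle\nabla\log\rho(x),z\rangle$. Up to negligible errors, the rates of $Q^{rw}_\alpha/(3-2\alpha)$ and of $Q_\beta$ are
\[
c\,p\,\big[1-\beta+\tfrac12\eps\beta\,\ell\big]\qquad\text{and}\qquad c\,p\,\big[1-\beta+\tfrac12\eps\beta\,(\ell+|\ell|)\big].
\]
They differ by a term that is even in $z$ and so produces no drift. This cancellation is familiar from the diffusion limit of Metropolis chains \cite{GM}, and it underlies the symmetrization of upwind fluxes in \cite{EPSS,EHS}. Diffusion limits for rates that are functions of a density ratio, as in \eqref{eq:ratio}, are studied in \cite{LVZ}.
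\end{remark}

\begin{remark}
The last step is the classical argument that consistency and stability imply convergence. It is used for directed random graphs in \cite{YCO}. That first order graph operators require only $n\eps^m\gg\log n$ was observed for eikonal equations in \cite{CE}.
\end{remark}

\section{Some implications}\label{sec:implications}

\subsection{The action on densities}

The limits in \cite[Section 4]{CGS} are written in terms of $(uQ)(x)=\sum_{y\in\X}u(y)Q(y,x)$. We now deduce them in that form.

\begin{proposition}
Let $u,B\in C^3(\M)$ and $n\eps^{m+2}/\log n\to\infty$. Almost surely,
\[
uQ^B\to-\frac1\rho\divv(u\rho^2\nabla B),\qquad
uQ^{rw}_\alpha\to\frac1\rho\divv\Big(\rho^{2(1-\alpha)}\nabla\frac u{\rho^{1-2\alpha}}\Big).
\]
The first limit is uniform on $\X$. The second holds, as in \cite{CGS}, after multiplying by a smooth function and averaging over $\X$. It is uniform on $\X$ if $n\eps^{m+4}/\log n\to\infty$.
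\end{proposition}

\begin{proof}
Let $A$ be the rate matrix with entries $cw(x,y)/n=c\,p\,\rho(y)$. It satisfies \eqref{eq:tilt} with $a=\rho$, $g(t)=t/2$, $v=2\nabla\rho$ and $\lambda=\eps$. Since $Q^B(y,x)=Q^{-B}(x,y)$ for $x\neq y$, and $t_+-(-t)_+=t$, we have $uQ^B=Q^{-B}u-u\cdot(AB)$. By \eqref{eq:QB} and Lemma \ref{lem:tilt}, this converges uniformly to
\[
-\rho\langle\nabla B,\nabla u\rangle-u\big(\rho\Delta B+2\langle\nabla\rho,\nabla B\rangle\big)=-\rho^{-1}\divv(u\rho^2\nabla B).
\]

Now let $Q=Q^{rw}_\alpha$. The limit in \eqref{eq:Qrw} is $L\phi=\rho^{-2(1-\alpha)}\divv(\rho^{2(1-\alpha)}\nabla\phi)$. By the law of large numbers,
\[
\frac1n\sum_{x\in\X}\phi\cdot(uQ)=\frac1n\sum_{x\in\X}u\cdot(Q\phi)\to\int_\M u\,(L\phi)\,\rho\,d\Vol ,
\]
and two integrations by parts give the averaged statement.

For the uniform statement we follow the treatment of the normalized Laplacian in \cite{THJ}. Call a sequence of functions on $\X$ \emph{regular} if it equals $F+\eps^2k+o(\eps^2)$ uniformly, for fixed $F\in C^3(\M)$ and $k\in C(\M)$. Products of regular sequences are regular, and so are real powers when $F>0$. The sampling error in Lemma \ref{lem:moments} is now $o(\eps^2)$, so expanding the smooth function $J$ in \eqref{eq:polar} gives $\sum_yp=1+\eps^2\kappa(x)+o(\eps^2)$ with $\kappa$ continuous. Uniform continuity and $\sum_yp\,|y-x|=O(\eps)$ give
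\begin{equation}\label{eq:cont}
\sum_yp\,|k(y)-k(x)|=o(1).
\end{equation}
With \eqref{eq:taylor}, it follows that summation against $p$ maps $F+\eps^2k+o(\eps^2)$ to $F+\eps^2(k+\kappa F+\sigma\Delta F)+o(\eps^2)$. Hence $\bar d(x):=d(x)/n=\sum_yp\,\rho(y)$ is regular, and so is
\[
\pi(x):=\bar d(x)^{-\alpha}\sum_yp\,\rho(y)\,\bar d(y)^{-\alpha},
\]
with leading term $\rho^{1-2\alpha}$. The matrix $\pi(x)Q(x,y)$ is symmetric, so $uQ=\pi\cdot Q(u/\pi)$. Write $u/\pi=u\rho^{2\alpha-1}+\eps^2k+o(\eps^2)$. By \eqref{eq:ratio} we have $Q(x,y)=O(p/\eps^2)$, so \eqref{eq:cont} shows that $Q$ maps the last two terms to $o(1)$. Thus $uQ\to\rho^{1-2\alpha}L(u\rho^{2\alpha-1})$ uniformly, as claimed.
\end{proof}

\subsection{The kernel density estimator}

The estimator used in \cite{CGS} is
\[
\hat\rho(x)=\frac1{n(2\pi\delta^2)^{m/2}}\sum_{j=1}^ne^{-|x-x_j|^2/(2\delta^2)} .
\]
It is admissible in Theorem \ref{thm:main}, and no relation between $\delta$ and $\eps$ is required.

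\begin{proposition}\label{prop:kde}
If $\delta\to0$ and $n\delta^{m+2}/\log n\to\infty$, then almost surely
\[
\|\hat\rho-\rho\|_{C^1(\M)}=O\Big(\delta+\sqrt{\frac{\log n}{n\delta^{m+2}}}\,\Big).
\]
\end{proposition}

\begin{proof}
Define $p$, $z$, $R$ and $\tau$ using the Gaussian kernel, for which $\sigma=1/2$, and the bandwidth $\delta$. Apply Lemma \ref{lem:moments} on a deterministic $n^{-2}$-net of $\M$ with $O(n^{2m})$ points. Almost surely the net contains no data point, so on it
\[
\hat\rho(x)=\sum_yp\,\rho(y),\qquad\nabla\hat\rho(x)=\frac1\delta\sum_yp\,\rho(y)\,z .
\]
Inserting $\rho(y)=\rho(x)+\delta\langle\nabla\rho(x),z\rangle+O(\delta^2R^2)$ gives $\hat\rho=\rho+O(\tau)$ and $\nabla\hat\rho=\nabla\rho+O(\tau/\delta)$ on the net. Since $\|\hat\rho\|_{C^2}=O(\delta^{-m-2})=O(n)$, these bounds extend to $\M$ with an additional error $O(1/n)$.
\end{proof}

\begin{thebibliography}{99}

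\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{CE} J. Calder and M. Ettehad. Hamilton-Jacobi equations on graphs with applications to semi-supervised learning and data depth. arXiv:2202.08789, 2022.

\bibitem{CW} X. Cheng and N. Wu. Learning manifold diffusion semigroups from graph transition matrices. arXiv:2605.25383, 2026.

\bibitem{CL} R. R. Coifman and S. Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.}, 21:5--30, 2006.

\bibitem{CGS} K. Craig, N. Garc\'ia Trillos and D. Slep\v{c}ev. Clustering dynamics on graphs: from spectral clustering to mean shift through Fokker-Planck interpolation. arXiv:2108.08687, 2021.

\bibitem{EHS} A. Esposito, G. Heinze and A. Schlichting. Graph-to-local limit for the nonlocal interaction equation. arXiv:2306.03475, 2023.

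\bibitem{EPSS} A. Esposito, F. S. Patacchini, A. Schlichting and D. Slep\v{c}ev. Nonlocal-interaction equation on graphs: gradient flow structure and continuum limit. arXiv:1912.09834, 2019.

\bibitem{GM} S. B. Gelfand and S. K. Mitter. Weak convergence of Markov chain sampling methods and annealing algorithms to diffusions. \emph{J. Optim. Theory Appl.}, 68:483--498, 1991.

\bibitem{HAL} M. Hein, J.-Y. Audibert and U. von Luxburg. Graph Laplacians and their convergence on random neighborhood graphs. \emph{J. Mach. Learn. Res.}, 8:1325--1368, 2007.

\bibitem{KNF} W. L. G. Koontz, P. M. Narendra and K. Fukunaga. A graph-theoretic approach to nonparametric cluster analysis. \emph{IEEE Trans. Comput.}, C-25:936--944, 1976.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.

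\bibitem{LVZ} S. Livingstone, G. Vasdekis and G. Zanella. Foundations of locally-balanced Markov processes. arXiv:2504.13322, 2025.

\bibitem{Singer} A. Singer. From graph to manifold Laplacian: the convergence rate. \emph{Appl. Comput. Harmon. Anal.}, 21:128--134, 2006.

\bibitem{THJ} D. Ting, L. Huang and M. I. Jordan. An analysis of the convergence of graph Laplacians. arXiv:1101.5435, 2011.

\bibitem{YCO} A. Yuan, J. Calder and B. Osting. A continuum limit for the PageRank algorithm. arXiv:2001.08973, 2020.

\end{thebibliography}

\end{document}
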